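\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\frobnorm}[1]{\left\|#1\right\|_{\mathrm{F}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\ns}{ns}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newenvironment{Proof}{\noindent {\em Proof:}}{\hspace*{\fill}\mbox{$\diamond$}\par\medskip}

\begin{document}

\title{A Note on Element-wise Matrix Sparsification with the Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

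\begin{abstract}
\noindent For $A\in\R^{n\times n}$ and $\epsilon>0$, we give a deterministic algorithm that keeps at most $4n\frobnorm{A}^2/\epsilon^2$ entries of $A$, multiplies them by positive weights, and incurs spectral norm error at most $\epsilon$. The bound holds for all $A$, $n$ and $\epsilon$, and no sketch of this form can improve the constant $4$. We then refine the bound to a formula that is asymptotically exact for the blow-ups of every non-negative matrix. We also show that $(4+\eta)n\frobnorm{A}^2/\epsilon^2$ entries can be achieved deterministically in one pass over the input, in any order.
\end{abstract}

\section{Introduction}
The element-wise sparsification problem, introduced by Achlioptas and McSherry~\cite{AM07}, asks for a matrix $\widetilde A$ with few non-zero entries such that $\|A-\widetilde A\|_2\le\epsilon$. Drineas and Zouzias~\cite{DZ11} proved that $28n\ln(\sqrt2 n)\frobnorm{A}^2/\epsilon^2$ random entries of an $n\times n$ matrix suffice with probability $1-1/n$. Like the other sampling algorithms for this problem, theirs returns a \emph{reweighting} of $A$, that is, a matrix with entries $w_{ij}A_{ij}$ where $w_{ij}\ge0$. We determine the best bound of this form: the factor $28\ln(\sqrt2n)$ can be replaced by $4$, and by no smaller constant.

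Algorithm~\ref{alg:main} copies the large entries of $A$ and sparsifies the others one row at a time. Each row is chosen so that its error is small in the directions where the earlier rows have accumulated error. (Section~\ref{sxn:notation} collects the notation.)

\begin{algorithm}
\caption{Row-by-row Sparsification}\label{alg:main}
\begin{algorithmic}[1]
\STATE \underline{\textbf{Input:}} $A\in\R^{m\times n}$ and $\epsilon>0$.
\STATE \textbf{Set} $\theta=\epsilon/(\sqrt m+\sqrt n)$, $M_0=0\in\R^{n\times n}$, and $u_i=\epsilon\theta\left(\sqrt n+i/\sqrt m\right)$ for $0\le i\le m$.
\STATE \textbf{Let} $\widehat A_{ij}=A_{ij}$ if $|A_{ij}|<\theta$, and $\widehat A_{ij}=0$ otherwise.
\STATE \textbf{For} $i=1,\ldots,m$:
\begin{itemize}
\item \textbf{Compute} $R_i=(u_i\Id-M_{i-1})^{-1}$ and
$\displaystyle Q_i=R_i+\frac{R_i^2}{\tr\left[(u_{i-1}\Id-M_{i-1})^{-1}\right]-\tr R_i}$.
\item \textbf{Find} (by Lemma~\ref{lem:greedy}) a reweighting $b$ of $a=\widehat A_{(i)}^T$ with $\nnz(b)\le\norm{a}^2/\theta^2$ such that $x_i=a-b$ satisfies $x_i^TQ_ix_i\le\theta^2\tr Q_i$.
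\item \textbf{Set} $\widetilde A_{(i)}=A_{(i)}-x_i^T$ and $M_i=M_{i-1}+x_ix_i^T$.
\end{itemize}
\STATE \underline{\textbf{Output:}} $\widetilde A$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
For every $A\in\R^{m\times n}$ and $\epsilon>0$, Algorithm~\ref{alg:main} deterministically computes, in $O(mn^3)$ operations, a reweighting $\widetilde A$ of $A$ with $\|A-\widetilde A\|_2\le\epsilon$ and
\begin{equation}\label{eqn:main}
\nnz(\widetilde A)\ \le\ \sum_{i,j}\min\left\{1,\frac{(\sqrt m+\sqrt n)^2A_{ij}^2}{\epsilon^2}\right\}\ \le\ \frac{(\sqrt m+\sqrt n)^2}{\epsilon^2}\frobnorm{A}^2 .
\end{equation}
For $m=n$ the last expression is $4n\frobnorm{A}^2/\epsilon^2$. It is sharp for every aspect ratio: given $c<1$ and a positive rational number, there are $\epsilon$ and $A$, with $m/n$ equal to that number, such that every reweighting within distance $\epsilon$ of $A$ has more than $c(\sqrt m+\sqrt n)^2\frobnorm{A}^2/\epsilon^2$ non-zero entries.
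\end{thm}

The hardest matrices have entries of equal magnitude. Our second result measures the savings for other matrices. Call a non-negative matrix $v\in\R^{m\times n}$ \emph{admissible} if there are positive numbers $g_i,h_j$ with
\begin{equation}\label{eqn:adm}
\frac1{g_i}+\sum_jv_{ij}h_j\le1\quad(i\in[m]),\qquad\frac1{h_j}+\sum_iv_{ij}g_i\le1\quad(j\in[n]).
\end{equation}
Define
\[
\Gamma(A)=\inf_{v\text{ admissible}}\ \sum_{A_{ij}\ne0}\frac{A_{ij}^2}{v_{ij}} .
\]
Let $\ns(A)$ be the \emph{numerical sparsity} of $A$, the largest value of $\|a\|_1^2/\norm{a}^2$ over its non-zero rows and columns $a$. Lemma~\ref{lem:gamma} shows that
\[
\Gamma(A)\le\min\left\{(\sqrt m+\sqrt n)^2,\ 8\ns(A)\right\}\frobnorm{A}^2 .
\]

\begin{thm}\label{thm:profile}
\textup{(a)} For every $A\in\R^{m\times n}$ and $\epsilon>0$, some reweighting $\widetilde A$ of $A$ satisfies $\|A-\widetilde A\|_2\le\epsilon$ and $\nnz(\widetilde A)\le\Gamma(A)/\epsilon^2$.

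\noindent\textup{(b)} Let $C\ne0$ be any non-negative matrix, and let $A_q$ be obtained by replacing each entry $C_{ij}$ with a $q\times q$ block whose entries all equal $C_{ij}/q$. For every $\eta\in(0,1)$ there are $\epsilon_0,\kappa>0$ such that, if $\epsilon\le\epsilon_0$ and $q\ge\epsilon^{-\kappa}$, then every non-negative $B$ with $\norm{A_q-B}\le\epsilon$ satisfies
\[
\nnz(B)\ \ge\ (1-\eta)\,\frac{q\,\Gamma(C)}{\epsilon^2}\ \ge\ (1-\eta)\,\frac{\Gamma(A_q)}{\epsilon^2}.
\]
\end{thm}

The algorithm of~\cite{DZ11} needs only one pass over the entries once the sample size is known. We retain this feature, without randomness, at an arbitrarily small cost in the constant.

\begin{thm}\label{thm:onepass}
Let $\epsilon>0$, $\eta\in(0,1]$ and $F\ge\frobnorm{A}$ be given, and put $s=(\sqrt m+\sqrt n)^2F^2/\epsilon^2$. A deterministic polynomial-time algorithm reads the entries of $A\in\R^{m\times n}$ once, in arbitrary order, uses $O(\eta^{-2}s\log^4(m+n))$ words of memory, and returns a matrix $\widetilde A$ with $\|A-\widetilde A\|_2\le\epsilon$ and $\nnz(\widetilde A)\le(1+\eta)s$.
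\end{thm}

In terms of the stable rank $\sr(A)=\frobnorm{A}^2/\norm{A}^2$, Theorem~\ref{thm:main} reads as follows.
\begin{cor}
For every non-zero $A\in\R^{n\times n}$ and $\varepsilon>0$, Algorithm~\ref{alg:main} with $\epsilon=\varepsilon\norm{A}$ returns $\widetilde A$ with $\|A-\widetilde A\|_2\le\varepsilon\norm{A}$ and at most $4n\sr(A)/\varepsilon^2$ non-zero entries.
\end{cor}

These results have some limits. Our algorithms are slower than sampling, the output in Theorem~\ref{thm:onepass} need not be a reweighting, and Theorem~\ref{thm:profile}(a) asserts existence only. Also, the sharpness in Theorem~\ref{thm:main} concerns reweightings. For arbitrary real sketches, Section~\ref{sxn:signed} proves sharpness as $m/n\to\infty$, and for square sketches whose non-zeros are evenly spread over rows and columns. For unrestricted square sketches we only show that the best constant lies in $[1,4]$.

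\section{Related Work}
Table~\ref{table:summary} compares the bounds for square matrices. The bound of~\cite{AM07} has leading constant $16$, but it carries an additive term of order $n\log^4n$ and restricts $n$ and $\epsilon$. The bound of~\cite{DZ11} removes these restrictions at the price of a logarithmic factor, and Zouzias~\cite{Zou12} derandomized it with the same sparsity. Theorem~\ref{thm:main} is smaller than both on every input. Since $\min\{1,x^2\}\le|x|$, it also gives the bound of Arora, Hazan and Kale~\cite{AHK06}, deterministically and with constant $2$.

The strongest general sampling bound that we know of is due to Braverman, Krauthgamer, Krishnan and Sapir~\cite{BKKS21}, who extended~\cite{AKL13}. Theorem~\ref{thm:profile}(a) removes its logarithm and its second term. Bhattacharjee et al.~\cite{BDM23} proved a lower bound of order $n\frobnorm{A}^2/\epsilon^2$, which fixes the order of magnitude in Theorem~\ref{thm:main} but not the constant.

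\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Non-zero entries} & \textbf{Construction} & \textbf{Reference}\\
\hline\hline
$16n\frobnorm{A}^2/\epsilon^2+8^4n\log^4n$ & random; $n,\epsilon$ restricted & \cite{AM07}\\ \hline
$O(\sqrt n\sum_{ij}|A_{ij}|/\epsilon)$ & random & \cite{AHK06}\\ \hline
$28n\ln(\sqrt2n)\frobnorm{A}^2/\epsilon^2$ & random; deterministic & \cite{DZ11}; \cite{Zou12}\\ \hline
$O\big((\ns(A)\frobnorm{A}^2/\epsilon^2+\sqrt{n\ns(A)}\frobnorm{A}/\epsilon)\log n\big)$ & random & \cite{BKKS21}\\ \hline\hline
$4n\frobnorm{A}^2/\epsilon^2$ & deterministic & Theorem~\ref{thm:main}\\ \hline
$\Gamma(A)/\epsilon^2\le8\ns(A)\frobnorm{A}^2/\epsilon^2$ & existence & Theorem~\ref{thm:profile}\\ \hline
$(4+\eta)n\frobnorm{A}^2/\epsilon^2$ & deterministic, one pass & Theorem~\ref{thm:onepass}\\ \hline
\end{tabular}
\caption{Sparsity sufficient for error $\epsilon$ on $A\in\R^{n\times n}$. Some of the randomized counts hold in expectation.}\label{table:summary}
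\end{table}

There are other tools for removing logarithms from such bounds. They include the regularization of sparse random matrices~\cite{LLV17} and repeated halving by matrix discrepancy~\cite{KLS20}, which is now algorithmic~\cite{EJ26,JSS26}. These lose constant factors. Sharp concentration inequalities~\cite{BvH16,BrvH24} give the leading term of the error of independent sampling, but they have a further term that grows with the dimension. Our upper bounds have the sharp constant and no further term.

We use several known ideas. The potential in Algorithm~\ref{alg:main} is the upper barrier of Batson, Spielman and Srivastava~\cite{BSS12}. Within a row we use squared-magnitude probabilities, as in~\cite{AM07,DZ11}, together with the shrinkage factor of the Hodges--Lehmann minimax estimator~\cite{HL50}. Condition~\eqref{eqn:adm} comes from Lehner's formula for the norm of a free operator~\cite{Leh99}. Theorem~\ref{thm:profile}(a) combines interlacing families with the Heilmann--Lieb recursion~\cite{HL72}, following Marcus, Spielman and Srivastava~\cite{MSS15a,MSS15b}. Theorem~\ref{thm:profile}(b) is a bound of Alon--Boppana type~\cite{Nil91}; earlier versions for irregular and weighted graphs appear in~\cite{Hoo05,ST18}. Theorem~\ref{thm:onepass} uses the merge-and-reduce scheme for streaming graph sparsifiers (see~\cite{McG14}).

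\section{Background}
\subsection{Notation}\label{sxn:notation}
We write $[n]=\{1,\ldots,n\}$, $e_j$ for a standard basis vector, $X_{(i)}$ for the $i$-th row of $X$, and $\nnz(X)$ for its number of non-zero entries. The spectral and Frobenius norms are $\norm{X}$ and $\frobnorm{X}$, and $\sigma_i(X)$ is the $i$-th largest singular value. The symbol $\preceq$ denotes the positive semi-definite order, while ``non-negative'' always refers to entries. For an odd polynomial $p(x)=\sum_kc_kx^{2k+1}$ we put $p(X)=\sum_kc_kX(X^TX)^k$; this applies $p$ to the singular values of $X$. Algorithms use exact real arithmetic with square roots, and a word holds one number.

The rows and columns of a matrix $X$ are together called its \emph{vertices}. They index the \emph{dilation} $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$, which has norm $\norm{X}$. If $v_{xy}$ denotes an entry of the dilation of $v$, then~\eqref{eqn:adm} says that some positive function $g$ on the vertices satisfies
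\begin{equation}\label{eqn:adm2}
1/g_x+\sum_yv_{xy}g_y\le1\qquad\text{for all vertices }x.
\end{equation}

\subsection{A Deterministic Implementation in one Pass}
We deduce Theorem~\ref{thm:onepass} from Theorem~\ref{thm:main}. During the pass we build an accurate sketch that is larger than we want. Its Frobenius norm may far exceed $F$, so we shrink its singular values before running Algorithm~\ref{alg:main}.

Put $N=m+n$ and $\rho=\eta\epsilon/20$. If $F\le\epsilon$, return zero. If $F>\sqrt N\rho$, then $N^2=O(\eta^{-2}s)$, so we can store $A$ and run Algorithm~\ref{alg:main}. Assume from now on that $\epsilon<F\le\sqrt N\rho$.

\paragraph{The pass.} Each vertex $x$ has a counter $\nu_x$, initially $F^2/N$. When a non-zero entry $a$ arrives, with row vertex $x$ and column vertex $y$, add $a^2$ to both $\nu_x$ and $\nu_y$, and then form
\[
z=\sqrt{|a|}\left((\nu_y/\nu_x)^{1/4}e_x+\sgn(a)(\nu_x/\nu_y)^{1/4}e_y\right)\in\R^N .
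\]
Let $\Sigma$ be the sum of all the matrices $zz^T$. Its upper right block is $A$. Each $z$ has two non-zero coordinates, so $\Sigma\preceq2\diag(\Sigma)$. Summing over the entries at a vertex $x$, with the counters taken at their arrival times, we get
\[
\Sigma_{xx}=\sum|a|\sqrt{\nu_y/\nu_x}\le\Big(\sum a^2/\nu_x\Big)^{1/2}\Big(\sum\nu_y\Big)^{1/2}\le\sqrt{\ln(N+1)\cdot2F^2}.
\]
Here we used $a^2/\nu_x\le\ln\nu_x-\ln(\nu_x-a^2)$, and that the counters on either side sum to at most $2F^2$. Hence $\norm{\Sigma}\le\rho/\delta$, where $\delta=\rho/(3F\sqrt{\ln(N+1)})$.

By~\cite{BSS12}, for $0<\delta'<1$, any list of vectors in $\R^N$ can be deterministically reduced, in polynomial time, to a rescaled sublist of length at most $b=O(N/\delta'^2)$ that preserves $\sum zz^T$ within factors $1\pm\delta'$ in the order $\preceq$. Take $\ell=\lceil2\log_2N\rceil$ and $\delta'=\delta/(2\ell)$. Collect the incoming vectors in lists of length $b$, said to have level $0$. Whenever two completed lists have the same level, merge them and reduce the result to one list of the next level.

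No vector undergoes more than $\ell$ reductions. The stored vectors therefore define a matrix $\Sigma'$ with $(1-\delta)\Sigma\preceq\Sigma'\preceq(1+\delta)\Sigma$, and its upper right block $A'$ satisfies $\norm{A-A'}\le\rho$. The lists occupy $O(\ell b)=O(\eta^{-2}s\log^4N)$ words.

\paragraph{After the pass.} Let $\phi(x)=\sgn(x)\max\{|x|-\rho,0\}$. Weyl's inequality gives $\phi(\sigma_i(A'))\le\sigma_i(A)$. Let $p$ be the Bernstein polynomial of $\phi$ on $[-2F,2F]$ of order $d=\lceil4NF^2/\rho^2\rceil$. Since $\phi$ is odd and $1$-Lipschitz, $p$ is odd and $|p-\phi|\le2F/\sqrt d\le\rho/\sqrt N$ on this interval. As $\norm{A'}\le2F$, the matrix $A''=p(A')$ satisfies
\[
\norm{A-A''}\le3\rho,\qquad\frobnorm{A''}\le F+\rho\le(1+\eta/20)F .
\]
Run Algorithm~\ref{alg:main} on $A''$ with accuracy $\epsilon-3\rho$. The output is within $\epsilon$ of $A$ and has at most $s(1+\eta/20)^2/(1-3\eta/20)^2\le(1+\eta)s$ non-zero entries.

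\paragraph{Workspace.} No dense matrix has to be stored. Products of vectors with $A''$ and its transpose are computed by Horner's rule from $A'$ and the $O(\eta^{-2}s)$ coefficients of $p$. This also gives products with $M_i$, the Gram matrix of the first $i$ rows of $A''-\widetilde A$. The quadratic forms and traces needed by Algorithm~\ref{alg:main} come from linear systems in the matrices $u\Id-M_i$. Those needed by~\cite{BSS12} come from consistent positive semi-definite systems whose matrices are linear combinations of the stored $zz^T$. Conjugate gradients solves each such system exactly with $O(N)$ products and $O(N)$ extra words. This proves Theorem~\ref{thm:onepass}.

\section{Proof of Theorem~\ref{thm:main}}
The rows of $A-\widetilde A$ are $x_1^T,\ldots,x_m^T$. Lemma~\ref{lem:barrier} will therefore give
\[
\|A-\widetilde A\|_2^2=\norm{M_m}<u_m=\epsilon^2 .
\]
Row $i$ of $\widetilde A$ consists of the entries of $A_{(i)}$ of magnitude at least $\theta$, and of at most $\|\widehat A_{(i)}\|_2^2/\theta^2$ reweighted entries supplied by Lemma~\ref{lem:greedy}. Summing over $i$ gives~\eqref{eqn:main}. Since $\|\widehat A_{(i)}\|_2^2/\theta^2\le n$, each row costs $O(n^3)$ operations. Sharpness is derived from Theorem~\ref{thm:profile}(b) in Section~\ref{sxn:gamma}.

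\subsection{Bounding the Error in one Row}
We allow a different variance in each coordinate, because Theorem~\ref{thm:profile} will need this.
\begin{lem}\label{lem:row}
Let $a,v\in\R^n$, with $v$ non-negative and $v_j>0$ whenever $a_j\ne0$. Put $P=\sum_{a_j\ne0}a_j^2/v_j$. There is a random reweighting $b$ of $a$, taking finitely many values, such that $\nnz(b)\le P$ always and
\[
\E\,(a-b)(a-b)^T\preceq\diag(v).
\]
\end{lem}
\begin{Proof}
We may assume $a\ne0$. For each $j$ with $a_j\ne0$, let $Y=(Pv_j/a_j)e_j$ with probability $a_j^2/(Pv_j)$. Then $\E Y=a$ and $aa^T\preceq\E YY^T\preceq P\diag(v)$. If $P<1$, take $b=0$. Otherwise let $k=\lfloor P\rfloor$, let $Y_1,\ldots,Y_k$ be independent copies of $Y$, and put
\[
b=\frac{Y_1+\cdots+Y_k}{k+\sqrt k}.
\]
This is a reweighting of $a$ with at most $k$ non-zero entries. The vector $a-b$ has mean $a/(1+\sqrt k)$ and covariance $(\E YY^T-aa^T)/(1+\sqrt k)^2$. The terms in $aa^T$ cancel in its second moment, so
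\[
\E\,(a-b)(a-b)^T=\frac{\E YY^T}{(1+\sqrt k)^2}\preceq\frac{P}{k+1}\diag(v)\preceq\diag(v).
\]
\end{Proof}

\begin{lem}\label{lem:greedy}
Given $a\in\R^n$, $\theta>0$ and $Q\succeq0$, let $k=\lfloor\norm{a}^2/\theta^2\rfloor$. In $O((k+1)n^2)$ operations one can deterministically find a reweighting $b$ of $a$ with $\nnz(b)\le k$ and $(a-b)^TQ(a-b)\le\theta^2\tr Q$.
\end{lem}
\begin{Proof}
Lemma~\ref{lem:row} with all $v_j=\theta^2$ gives the inequality in expectation. If $k=0$, then $b=0$ and we are done. Otherwise, the conditional expectation given $Y_1,\ldots,Y_t$ is $r_t^TQr_t$ plus a term that does not depend on their values, where
\[
r_t=a-\frac{Y_1+\cdots+Y_t+(k-t)a}{k+\sqrt k}.
\]
For $t=1,\ldots,k$, choose $Y_t$ among its at most $n$ values to minimize $r_t^TQr_t$. The conditional expectation never increases. Each candidate is a multiple of a basis vector, so a step needs one product with $Q$ and $O(n)$ further operations.
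\end{Proof}

\subsection{Bounding $\|A-\widetilde A\|_2$}
For $M\prec u\Id$, let $\Phi_u(M)=\tr[(u\Id-M)^{-1}]$. The next proof is the barrier computation of~\cite{BSS12}, applied to the row errors.
\begin{lem}\label{lem:barrier}
For $0\le i\le m$ we have $M_i\prec u_i\Id$ and $\Phi_{u_i}(M_i)\le\sqrt n/(\epsilon\theta)$.
\end{lem}
\begin{Proof}
For $i=0$ the potential equals $n/u_0=\sqrt n/(\epsilon\theta)$. Assume the claim for $i-1$, and let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $M_{i-1}$. Then
\[
\Delta:=\Phi_{u_{i-1}}(M_{i-1})-\tr R_i=\sum_j\frac{u_i-u_{i-1}}{(u_{i-1}-\lambda_j)(u_i-\lambda_j)}\ge\frac{\epsilon\theta}{\sqrt m}\tr R_i^2>0 .
\]
Hence $Q_i=R_i+R_i^2/\Delta$ is positive definite and
\[
\tr Q_i\le\frac{\sqrt n}{\epsilon\theta}+\frac{\sqrt m}{\epsilon\theta}=\frac1{\theta^2}.
\]
By the choice of $x_i$, we get $x_i^TR_ix_i+x_i^TR_i^2x_i/\Delta\le1$. In particular $x_i^TR_ix_i<1$, which means that $M_i\prec u_i\Id$. The Sherman--Morrison formula now gives
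\[
\Phi_{u_i}(M_i)=\tr R_i+\frac{x_i^TR_i^2x_i}{1-x_i^TR_ix_i}\le\tr R_i+\Delta=\Phi_{u_{i-1}}(M_{i-1}).
\]
\end{Proof}

\subsection{Bounding $\Gamma(A)$, and Sharpness}\label{sxn:gamma}
\begin{lem}\label{lem:gamma}
For non-zero $A\in\R^{m\times n}$ we have $\Gamma(A)\le8\ns(A)\frobnorm{A}^2$ and $\Gamma(A)\le(\sqrt m+\sqrt n)^2\frobnorm{A}^2$. The second bound is an equality for the all-ones matrix.
\end{lem}
\begin{Proof}
Let $r_i$ and $c_j$ be the $\ell_1$ norms of the rows and columns of $A$. Put $v_{ij}=|A_{ij}|/(4\max\{r_i,c_j\})$ on the support of $A$ and $v_{ij}=0$ elsewhere. This is admissible with $g_i=h_j=2$, so $\Gamma(A)\le4\sum_ir_i^2+4\sum_jc_j^2\le8\ns(A)\frobnorm{A}^2$. The constant matrix $v_{ij}=(\sqrt m+\sqrt n)^{-2}$ is admissible with $g_i=1+\sqrt{n/m}$ and $h_j=1+\sqrt{m/n}$. This gives the second bound.

Now let $v,g,h$ be positive and satisfy~\eqref{eqn:adm}, and let $\bar v,\bar g,\bar h$ be the geometric means of their entries. Averaging~\eqref{eqn:adm} and applying the AM--GM inequality gives $1/\bar g+n\bar v\bar h\le1$ and $1/\bar h+m\bar v\bar g\le1$. With $\alpha=1/\bar g$ and $\beta=1/\bar h$, Cauchy--Schwarz yields
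\[
\sqrt{n\bar v}+\sqrt{m\bar v}\le\sqrt{\beta(1-\alpha)}+\sqrt{(1-\beta)\alpha}\le1 .
\]
Therefore $\sum_{ij}1/v_{ij}\ge mn/\bar v\ge mn(\sqrt m+\sqrt n)^2$.
\end{Proof}

Apply Theorem~\ref{thm:profile}(b) to the $m\times n$ all-ones matrix $C$. Then $A_q$ is an $mq\times nq$ matrix, all its reweightings are non-negative, and $q\Gamma(C)=(\sqrt{mq}+\sqrt{nq})^2\frobnorm{A_q}^2$. Taking $\eta<1-c$ proves the last claim of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:profile}}
\subsection{The Upper Bound}
For positive semi-definite $W_1,\ldots,W_m\in\R^{n\times n}$, the \emph{mixed characteristic polynomial} is
\[
\mu[W_1,\ldots,W_m](z)=\prod_{i=1}^m(1-\partial_{z_i})\det\Big(z\Id+\sum_iz_iW_i\Big)\Big|_{z_1=\cdots=z_m=0}.
\]
It is monic of degree $n$, it is affine in each $W_i$, and its roots sum to $\sum_i\tr W_i$.

\begin{thm}\label{thm:mss}\textsc{[Section 4 of~\cite{MSS15b}]}
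The polynomial $\mu[W_1,\ldots,W_m]$ has only real roots. If $x_1,\ldots,x_m$ are independent random vectors with finite supports and $\E x_ix_i^T=W_i$, then with positive probability $\norm{\sum_ix_ix_i^T}$ is at most its largest root.
\end{thm}

The following monotonicity is known~\cite{Coh16}; we include the short argument.
\begin{lem}\label{lem:mono}
The largest root of $\mu[W_1,\ldots,W_m]$ does not decrease when a matrix $W\succeq0$ is added to one of the $W_i$.
\end{lem}
\begin{Proof}
Assume $W\ne0$. For $t\ge0$, let $f_t$ be the polynomial obtained by adding $tW$, and let $r(t)$ be its largest root. All roots are real, so $r$ is continuous, and $r(t)\ge t\tr W/n\to\infty$. If $r(1)<z<r(0)$, then $r(t)=z$ for some $t<1$ and for some $t>1$. The affine function $t\mapsto f_t(z)$ then vanishes identically. So $f_1(z)=0$, which contradicts $z>r(1)$.
\end{Proof}

\begin{lem}\label{lem:matching}
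If $v$ is admissible and $V_i=\diag(v_{i1},\ldots,v_{in})$, then all roots of $\mu[V_1,\ldots,V_m]$ are less than $1$.
\end{lem}
\begin{Proof}
Fix $z\ge1$. For a set $S$ of vertices, let $Z(S)=\sum_{\mathcal M}\prod_{xy\in\mathcal M}(-v_{xy}/z)$, where $\mathcal M$ ranges over the matchings between rows and columns of $S$, including the empty one. The determinant defining $\mu$ is $\prod_j(z+\sum_iz_iv_{ij})$, so $\mu[V_1,\ldots,V_m](z)=z^nZ(S)$ when $S$ is the set of all vertices.

Take $g$ as in~\eqref{eqn:adm2}. We show by induction on $|S|$ that $Z(S)>0$ and $Z(S\setminus\{x\})\le g_xZ(S)$ for $x\in S$. We have $Z(\emptyset)=1$. Splitting the matchings according to the partner of $x$ gives
\[
Z(S)=Z(S\setminus\{x\})-\sum_{y\in S\setminus\{x\}}\frac{v_{xy}}zZ(S\setminus\{x,y\})\ge Z(S\setminus\{x\})\Big(1-\sum_yv_{xy}g_y\Big)\ge\frac{Z(S\setminus\{x\})}{g_x}.
\]
\end{Proof}

To prove part (a), scale so that $\epsilon=1$, and take an admissible $v$ that is positive on the support of $A$. Apply Lemma~\ref{lem:row} independently to each row. Every outcome is a reweighting with at most $\sum_{A_{ij}\ne0}A_{ij}^2/v_{ij}$ non-zero entries, and the row errors satisfy $\E x_ix_i^T\preceq V_i$. By Theorem~\ref{thm:mss} and Lemmas~\ref{lem:mono} and~\ref{lem:matching}, some outcome has error less than $1$. Taking the infimum over $v$ finishes the proof.

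\subsection{The Lower Bound}
We show that the squared entries of any good sketch, after a truncation, form a nearly admissible matrix. Averaging over the blocks then gives an admissible matrix for $C$.

If $v$ is admissible and has the size of $C$, replacing each $v_{ij}$ by a $q\times q$ block with entries $v_{ij}/q$ preserves admissibility. Thus $\Gamma(A_q)\le q\Gamma(C)$, which is the second inequality of part (b). For the first, put
\[
\gamma=\eta/10,\qquad L=\lceil2/\gamma\rceil,\qquad\kappa=3L+2,\qquad t=1/\epsilon,
\]
and rescale $B$ so that $\norm{tA_q-B}\le1$. We may assume $\nnz(B)\le qt^2\Gamma(C)$. Below, $t$ is sufficiently large in terms of $C$ and $\gamma$. Asymptotic notation refers to $t\to\infty$ with $C,\gamma$ fixed, uniformly in $B$ and $q\ge t^\kappa$.

Let $H$ be the dilation of $B$. Each of its rows has Euclidean norm at most $1+O(t/\sqrt q)\le2$. Let $K$ be obtained from $H$ by keeping only the entries in $[t^{-3/2},t^{-1/2}]$. Then each row of $K$ has at most $4t^3$ non-zero entries, and
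\begin{equation}\label{eqn:trunc}
\sum_{x,y}(H_{xy}-K_{xy})\le t^{-3/2}\nnz(H)+t^{1/2}\frobnorm{H}^2=O(q\sqrt t).
\end{equation}

\begin{lem}\label{lem:local}
There are numbers $g_x\in[1/2,1/\gamma]$ such that $1/g_x+\sum_yK_{xy}^2g_y\le1+4\gamma$ for every vertex $x$.
\end{lem}
\begin{Proof}
Let $\mathcal B(x,l)$ be the ball of radius $l$ about $x$ in the graph of non-zero entries of $K$. A subset $S$ of a ball of radius $L$ has $O(t^{3L})$ vertices. The entries of $tA_q$ are $O(t/q)$, and $0\le K\le H$ entrywise. So the principal submatrices indexed by $S$ satisfy
\[
\norm{K_S}\le\norm{H_S}\le1+O(t|S|/q)\le1+\gamma .
\]
Let $\lambda=1+2\gamma$ and $G^S=(\lambda\Id-K_S)^{-1}=\sum_{k\ge0}\lambda^{-k-1}K_S^k$. The entries of $G^S$ are non-negative and non-decreasing in $S$, and $1/\lambda\le G^S_{xx}\le1/\gamma$. Use the Schur complement formula and drop its non-negative off-diagonal terms to get
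\begin{equation}\label{eqn:schur}
\frac1{G^S_{xx}}+\sum_{y\in S\setminus\{x\}}K_{xy}^2\,G^{S\setminus\{x\}}_{yy}\le\lambda\qquad(x\in S).
\end{equation}

For $0\le l\le L$, let $g_x^{(l)}$ be the minimum of $G^S_{xx}$ over the sets $S=\mathcal B(x,l)\setminus U$ with $x\notin U$ and $|U|\le L-l$. Let $l\ge1$, and let $S,U$ attain this minimum. If $y\notin U$ is a neighbor of $x$, then $S\setminus\{x\}$ contains $\mathcal B(y,l-1)\setminus(U\cup\{x\})$, so $G_{yy}^{S\setminus\{x\}}\ge g_y^{(l-1)}$. Moreover, $\sum_{y\in U}K_{xy}^2g_y^{(l-1)}\le L/(t\gamma)\le\gamma$. Hence~\eqref{eqn:schur} gives
\begin{equation}\label{eqn:iter}
\frac1{g_x^{(l)}}+\sum_yK_{xy}^2\,g_y^{(l-1)}\le1+3\gamma\qquad(1\le l\le L).
\end{equation}
Put $g_x=\frac1L\sum_{l=0}^{L-1}g_x^{(l)}$. By convexity, and since $1/g_x^{(0)}=\lambda\le\gamma L$,
\[
\frac1{g_x}\le\frac1L\sum_{l=0}^{L-1}\frac1{g_x^{(l)}}\le\gamma+\frac1L\sum_{l=1}^{L}\frac1{g_x^{(l)}}.
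\]
Averaging~\eqref{eqn:iter} over $l$ proves the lemma.
\end{Proof}

Each vertex $\alpha$ of $C$ corresponds to a class $\mathcal V_\alpha$ of $q$ vertices of $B$. Write $C_{\alpha\beta}$ for the entries of the dilation of $C$. Let $\bar g_\alpha$ be the geometric mean of $g$ on $\mathcal V_\alpha$, and let $s_{\alpha\beta}$ be the number of non-zero entries of $K$ in the block $\mathcal V_\alpha\times\mathcal V_\beta$.

\begin{lem}\label{lem:entropy}
If $C_{\alpha\beta}>0$, then $s_{\alpha\beta}>0$ and
\[
\frac1q\sum_{x\in\mathcal V_\alpha,\,y\in\mathcal V_\beta}K_{xy}^2g_y\ \ge\ (1-o(1))\,\frac{qt^2C_{\alpha\beta}^2}{s_{\alpha\beta}}\,\bar g_\beta .
\]
\end{lem}
\begin{Proof}
This block of $H$ is within spectral distance $1$ of the matrix with all entries $tC_{\alpha\beta}/q$. So its vector of column sums differs from the constant vector $tC_{\alpha\beta}$ by at most $\sqrt q$ in $\ell_2$, and hence by at most $q$ in $\ell_1$. By~\eqref{eqn:trunc}, the corresponding $\ell_1$ distance for $K$ is $O(q\sqrt t)$.

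It follows that the entries of this block of $K$ sum to $Z=(1+o(1))qtC_{\alpha\beta}>0$. It also follows that, if $(x,y)$ is drawn from the block with probability $\pi_{xy}=K_{xy}/Z$, then the law of $y$ is within total variation distance $o(1)$ of the uniform law on $\mathcal V_\beta$. Since $\ln g$ is bounded, $\E\ln g_y=\ln\bar g_\beta+o(1)$. The entropy of $\pi$ is at most $\ln s_{\alpha\beta}$. Jensen's inequality now gives
\[
\sum_{x,y}K_{xy}^2g_y=Z^2\,\E(\pi_{xy}g_y)\ge Z^2\exp\left(\E\ln\pi_{xy}+\E\ln g_y\right)\ge(1-o(1))\frac{Z^2\bar g_\beta}{s_{\alpha\beta}}.
\]
\end{Proof}

Put $w_{\alpha\beta}=qt^2C_{\alpha\beta}^2/s_{\alpha\beta}$ if $C_{\alpha\beta}>0$, and $w_{\alpha\beta}=0$ otherwise. Average the inequality of Lemma~\ref{lem:local} over $x\in\mathcal V_\alpha$. The AM--GM inequality and Lemma~\ref{lem:entropy} give
\[
1/\bar g_\alpha+\sum_\beta w_{\alpha\beta}\bar g_\beta\le\Lambda:=1+5\gamma .
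\]
Thus $w/\Lambda^2$ satisfies~\eqref{eqn:adm2} with the weights $\Lambda\bar g$. Summing over the row--column pairs with $C_{\alpha\beta}>0$, we conclude that
\[
\Gamma(C)\le\Lambda^2\sum\frac{C_{\alpha\beta}^2}{w_{\alpha\beta}}=\frac{\Lambda^2}{qt^2}\sum s_{\alpha\beta}\le\frac{\Lambda^2\nnz(B)}{qt^2}.
\]
Since $\Lambda^{-2}\ge1-10\gamma=1-\eta$, part (b) follows.

\section{Sketches with Arbitrary Signs}\label{sxn:signed}
Inequality~\eqref{eqn:schur} needs $B$ to be non-negative. Without this assumption, the constant in~\eqref{eqn:main} is still sharp in two settings. Part (a) below is a rectangular version, with an explicit constant, of the lower bound in~\cite{BDM23}. Part (b) adapts the Chebyshev argument for graph diameters~\cite{CFM94}.

\begin{prop}
Let $A\in\R^{m\times n}$ have all entries equal to $1/\sqrt{mn}$, so that $\frobnorm{A}=1$. Let $0<\epsilon\le1/10$, and let $B$ be any real matrix with $\norm{A-B}\le\epsilon$.
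\begin{itemize}
\item[\textup{(a)}] If $m\ge n\ge\epsilon^{-3}$, then $\nnz(B)\ge(1-2\epsilon)^2m/\epsilon^2$.
\item[\textup{(b)}] If $m=n$ is sufficiently large in terms of $\epsilon$, then some row or column of $B$ has at least $(2-3\epsilon)^2/\epsilon^2$ non-zero entries.
\end{itemize}
\end{prop}
\begin{Proof}
(a) Let $\Omega$ be the support of $B$. We may assume $s=|\Omega|\le m/\epsilon^2$. Since $A$ has rank one and norm one, $\sum_{ij}A_{ij}B_{ij}\ge1-\epsilon$. Therefore
\[
1-2\epsilon\le1-\epsilon-\frac s{mn}\le\sum_{\Omega}A_{ij}(B_{ij}-A_{ij})\le\sqrt{\frac s{mn}}\frobnorm{B-A}\le\epsilon\sqrt{\frac sm}.
\]

(b) Let $\sigma\xi\zeta^T$ be the leading term of a singular value decomposition of $B$. Then $|\sigma-1|\le\epsilon$ and $\sigma_2(B)\le\epsilon$. So $A-\xi\zeta^T$ has rank at most two, spectral norm at most $3\epsilon$, and Frobenius norm at most $1/2$.

Let $D$ be the largest integer less than $(2/\epsilon-3)^2$, and suppose that every row and column of $B$ has at most $D$ non-zero entries. Let $k$ be the largest odd integer with $D^k\le n/100$, and let $X=T_k(B/\epsilon)$, where $T_k$ is the Chebyshev polynomial. An entry of $X$ can be non-zero only if its row and column are joined by a walk of length $k$ in the support of $B$, because shorter odd walks can be extended by backtracking. Thus $\nnz(X)\le n^2/100$. It follows that $\xi\zeta^T$ has Frobenius norm at most $1/10+1/2$ on the support of $X$, and at least $4/5$ outside it.

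Since $|T_k|\le1$ on $[0,1]$, we have $\frobnorm{X-T_k(\sigma/\epsilon)\xi\zeta^T}\le\sqrt n$. Restrict this to the complement of the support of $X$, and use $T_k(x)\ge\frac12(2x-1)^k$ for $x\ge1$. We obtain
\[
\tfrac25(2/\epsilon-3)^k\le\sqrt n\le10D^{k/2+1}.
\]
This fails for large $k$, and $k\to\infty$ as $n\to\infty$.
\end{Proof}

\end{document}
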